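\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Robust recovery for block models on worst-case locally tree-like graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

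\begin{document}
\maketitle

\begin{abstract}
We study community recovery when the pairs of vertices that may interact form a known, \emph{worst-case} host graph of bounded degree, and an adversary corrupts a small constant fraction of the observations. For two symmetric communities, we determine the threshold for robust recovery on every locally tree-like sequence of hosts. It is the point at which bond percolation on the host acquires a giant cluster that survives the deletion of a small fraction of the host's edges. Above this point we give a polynomial-time algorithm, and below it robust recovery is information-theoretically impossible.

On regular expanders of large constant girth we obtain two further results above the Kesten--Stigum threshold. For $\mathbb{Z}_2$ synchronization, we robustly get arbitrarily close to the Bayes-optimal accuracy. When the expansion is two-sided, we robustly recover block models with any constant number of communities of equal expected degree.

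The algorithms have three ingredients, none of which uses a bound on the spectral edge of a random matrix.
\begin{enumerate}
\item Percolation yields a subspace of dimension $\eta n$ that nearly contains a vector correlated with the labels. The correlation does not degrade as $\eta\to0$.
\item Held-out observations simulate a random walk on the host, twisted by the labels. The simulation is very noisy, but it is accurate near any subspace of small dimension.
\item A single quadratic program, solved approximately by semidefinite programming, combines the two.
\end{enumerate}
\end{abstract}

\tableofcontents

\section{Introduction}

The sparse stochastic block model (SBM) is one of the few inference problems for which we know efficient algorithms that reach a sharp threshold. Their analyses use two kinds of randomness: the observations are noisy, and the graph that carries them is random. In many problems only the first kind is present, because the pairs that can be compared are fixed by a design or by an existing network. We therefore consider the following model.

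\begin{definition}[Block model on a host]
Let $\Gamma$ be a graph on $[n]$, called the \emph{host}. Let $\pi$ be a positive distribution on $[k]$, let $M$ be a symmetric nonnegative $k\times k$ matrix with $M\pi=\one$, and let $p\in(0,1)$ be such that the entries of $pM$ are at most $1$.
\begin{enumerate}
\item Every vertex $u$ receives an independent label $x_u\sim\pi$.
\item Every edge $uv$ of $\Gamma$ is placed in $G$ independently with probability $p\cdot M(x_u,x_v)$.
\item An adversary who sees $x$ and $G$ picks a subgraph $\wt G\subseteq\Gamma$ that differs from $G$ in at most $\delta n$ edges.
\end{enumerate}
The algorithm receives $\Gamma$, $\wt G$ and the parameters. It achieves \emph{$\rho$-weak recovery} if, with high probability, it outputs $\hat x\in\{\pm1\}^n$ with $|\sum_u\hat x_u\psi(x_u)|\ge\rho n$ for some $\psi:[k]\to\R$ of mean $0$ and variance $1$ under $\pi$.
\end{definition}

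Let $\lambda$ be the nontrivial eigenvalue of $M\operatorname{diag}(\pi)$ of largest absolute value. The signal-to-noise ratio of one host edge is
\[
\kappa\triangleq\lambda^2\,\frac{p}{1-p}.
\]
In the \emph{symmetric two-community model}, the labels are uniform signs and $M(x_u,x_v)=1+\lambda x_ux_v$ with $0<|\lambda|<1$. Here $\kappa<1$, and weak recovery means $|\ip{\hat x,x}|\ge\rho n$. The case $p=1/2$ is \emph{$\mathbb{Z}_2$ synchronization}, also called the censored block model or noisy $2$XOR. There each host edge reports $x_ux_v$ correctly with probability $(1+\lambda)/2$.

\head{Computational thresholds.}
The usual SBM has the complete graph as its host and $p=d/n$. Efficient recovery is possible above the Kesten--Stigum (KS) threshold $d\lambda^2=1$ \cite{Mas14,MNS18,BLM18}, as predicted in \cite{DKMZ11}. For two symmetric communities, recovery is impossible below it \cite{MNS15}.

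\head{Robust algorithms.}
Ding, d'Orsi, Nasser \& Steurer \cite{DdNS22} reached the KS threshold for two communities under $\delta n$ corruptions. Mohanty, Raghavendra \& Wu \cite{MRW24} did so for any constant number of communities. Most recently, Hopkins, Hua, Mohanty, Rajaraman \& Steurer \cite{HHMRS26} robustly obtained near-optimal accuracy for two communities. All three results concern inputs close to a random graph. The last two use the fact that the Bethe Hessian of such a graph has a constant number of negative eigenvalues.

\head{Random vs.\ worst-case hosts.}
It is observed in \cite{MRW24} that algorithms for several semirandom problems, including planted constraint satisfaction on worst-case hypergraphs \cite{GHKM23}, now rival those for fully random inputs. We ask whether this holds for block models \emph{at the exact threshold}. The spectral approach meets an obstacle here. Even an expander of large girth can have unboundedly many eigenvalues comparable to its degree, and each of them can create an outlier that is useless for recovery. For an irregular host, it is not even clear what the threshold should be.

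\head{Percolation.}
Abbe \& Boix-Adser\`a \cite{AB20} and Polyanskiy \& Wu \cite{PW20} proved that $\mathbb{Z}_2$ synchronization is impossible unless bond percolation on the host, with retention probability $\kappa$, has a giant cluster. Our main result is that the robust form of this obstruction is the only obstruction to robust recovery on locally tree-like hosts, statistical or computational.

\begin{definition}[Robust percolation threshold]
An $n$-vertex graph $\Gamma$ is \emph{$(q,\beta)$-percolating} if, for every set $F$ of at most $\beta n$ edges, the largest cluster of $q$-bond percolation on $\Gamma-F$ has expected size at least $\beta n$. For a sequence $(\Gamma_n)$, let $q_c$ be the infimum of those $q\in[0,1]$ for which some $\beta>0$ makes $\Gamma_n$ $(q,\beta)$-percolating for all large $n$. If there is no such $q$, set $q_c=1$.
\end{definition}

A sequence is \emph{locally tree-like} if, for every $g$, only $o(n)$ edges lie on cycles of length at most $g$.

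\begin{theorem}[Main theorem]\label{thm:main}
Consider the symmetric two-community model on any locally tree-like sequence of bounded-degree hosts.
\begin{enumerate}
\item[(a)] If $\kappa>q_c$, then there are $\delta,\rho>0$ and a polynomial-time algorithm that achieves $\rho$-weak recovery under $\delta n$ corruptions.
\item[(b)] If $\kappa<q_c$, then for all $\delta,\rho>0$ and infinitely many $n$, an adversary making at most $\delta n$ corruptions can force $\E|\ip{\hat x,x}|\le\rho n$ for every estimator $\hat x$.
\end{enumerate}
\end{theorem}

The hosts need not be random, regular or expanding, and they need not have a local limit. On expanders, $q_c$ is the ordinary threshold for a giant cluster (Remark~\ref{rem:exp}). On locally tree-like $d$-regular expanders it is $1/(d-1)$, which gives the KS condition $(d-1)\kappa>1$. On these hosts we can say more. Let $\OPT(d,\lambda)$ be the best correlation with the root label achievable on the $d$-regular tree when the labels at distance $h$ are revealed, in the limit $h\to\infty$.

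\begin{theorem}[Optimal accuracy]\label{thm:opt}
Consider $\mathbb{Z}_2$ synchronization with $(d-1)\lambda^2>1$, and fix $\gamma,\eps_0>0$. There are $g,\delta>0$ such that the following holds on every $d$-regular host with spectral gap at least $\gamma$ and girth at least $g$. Under $\delta n$ corruptions, a polynomial-time algorithm outputs $\hat x\in\{\pm1\}^n$ with $|\ip{\hat x,x}|\ge(\OPT(d,\lambda)-\eps_0)n$ with high probability. Even without corruptions, every estimator $\hat x\in\{\pm1\}^n$ has $\E|\ip{\hat x,x}|\le(\OPT(d,\lambda)+\eps_0+o(1))n$.
\end{theorem}

\begin{theorem}[Any number of communities]\label{thm:k}
Fix $(M,\pi,p)$ and $d\ge3$ with $(d-1)\kappa>1$, and fix $\gamma>0$. There are $g,\delta,\rho>0$ and a polynomial-time algorithm that achieves $\rho$-weak recovery under $\delta n$ corruptions on every $d$-regular host of girth at least $g$ whose adjacency eigenvalues, other than the largest, have absolute value at most $d-\gamma$.
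\end{theorem}

In both theorems the gap $\gamma$ may be arbitrarily small, and the girth need not grow with $n$.

\begin{remark}[Scope]
Since degrees are bounded, the algorithms also tolerate a small constant fraction of corrupted vertices. For the same reason, our theorems do not contain those of \cite{MRW24,HHMRS26}, where the host is complete. We claim only polynomial running time, whereas the algorithm of \cite{HHMRS26} runs in nearly linear time. We prove no lower bound beyond the symmetric two-community model.
\end{remark}

\subsection{Related work}

\noindent{\bf Random hosts.}
Robust detection at the KS threshold is due to Banks, Mohanty \& Raghavendra \cite{BMR21}. Nonbacktracking spectra of weighted random graphs are analyzed in \cite{SM22}, and Bethe Hessian eigenvectors in \cite{DM26}. The optimality of belief propagation (BP) from noisy leaves was proved at high signal by Mossel, Neeman \& Sly \cite{MNS16}, and in general by Yu \& Polyanskiy \cite{YP24}. The last step of Theorem~\ref{thm:opt} follows an idea of \cite{HHMRS26}: a vector close to a constant-depth walk statistic is a valid initialization for BP.

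\head{Deterministic hosts.}
Evans, Kenyon, Peres \& Schulman \cite{EKPS00} found the threshold for reconstructing the root of an arbitrary tree from its boundary. By a theorem of Lyons \cite{Lyo90}, it is the percolation threshold. Our local estimator is their flow-weighted average, and our task is to use it when no boundary labels are given. Other work treats exact recovery on graphs of growing degree \cite{ABBS14}, approximate recovery on grids and expanders at small noise \cite{GRSY15,AMMSS18}, and amenable graphs with side information \cite{EM19}. Uniformly random signings of a fixed graph, with no planted signal, are analyzed in \cite{MOP20}. We know of no earlier algorithm that reaches the KS threshold on all regular expanders of large girth, even without corruptions.

\subsection{Organization}
Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algo} states the algorithm and reduces Theorem~\ref{thm:main}(a) to two statements, which are proved in Sections~\ref{sec:subspace} and~\ref{sec:inside}. Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b). Sections~\ref{sec:opt} and~\ref{sec:k} prove Theorems~\ref{thm:opt} and~\ref{thm:k}.

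\section{Technical overview}\label{sec:overview}

For this discussion, take $\mathbb{Z}_2$ synchronization on a $d$-regular expander of large girth, with observed signs $J_e$.

\subsection{A subspace of small linear dimension}
For $z$ at distance $\ell$ from $u$, let $L_{uz}$ be the product of the signs on the path from $u$ to $z$, scaled so that $(Lx)_u$ is an unbiased estimate of $x_u$. Above the KS threshold, its variance stays bounded as $\ell$ grows. Hence $Lx$ has constant correlation with $x$. This constant-depth vector is the witness used in \cite{MRW24}.

The same computation shows that $\|L\|_F^2/n$ is of order $((d-1)\lambda^2)^{-\ell}$, which tends to $0$. So $L$ has at most $\eta n$ non-negligible singular values, and $Lx$ lies close to the span $U$ of the corresponding singular vectors. We can compute $U$ without knowing $x$. Unlike the subspace in \cite{MRW24}, it does not have constant dimension. What matters is that $\eta$ can be chosen \emph{after} the other constants of the algorithm.

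\subsection{Simulating a random walk}
Let $P$ be the lazy random walk on the host, and let $X=\operatorname{diag}(x)$. For a large constant $t$, expansion gives $XP^tX\approx xx^\top/n$ in operator norm. This removes the effect of all nontrivial eigenvalues of the host, however many there are.

We hold out a small part of the information on every edge. Multiplying held-out estimates along paths gives an unbiased estimate $Z$ of $XP^tX$. Its noise is exponential in $t$, so the spectrum of $Z$ tells us little. However, each fixed quadratic form of $Z$ is accurate except with probability $e^{-\Omega(n)}$, and $U$ has a net of size $e^{O(\eta n)}$. Thus $b^\top Zb\approx\ip{b,x}^2/n$ for all bounded $b$ near $U$ at once. The adversary has only $e^{O(\delta\log(1/\delta)n)}$ possible moves, so the same union bound gives robustness. It remains to approximately maximize this quadratic form near $U$.

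\subsection{General hosts}
After deleting a few edges, every large component of any host is an expander. If the host has a robust giant cluster, then one of these components percolates. The law of an open path to distance $\ell$ then supplies the weights for $L$. If there is no robust giant cluster, then most clusters in these expanders are small, and an inequality on trees shows that distant labels are nearly independent under the posterior.

\section{Preliminaries}\label{sec:prelim}

All parameters other than $n$ are constants. ``With high probability'' (w.h.p.) means with probability $1-o(1)$, uniformly over the admissible hosts and adversaries. We ignore numerical precision, since all our inequalities have constant slack.

\head{Block model notation.}
Let $\psi_2,\dots,\psi_k$ be eigenfunctions of $M\operatorname{diag}(\pi)$ that form an orthonormal basis of the mean-zero functions in $L^2(\pi)$. Their eigenvalues are $\lambda=\lambda_2,\dots,\lambda_k$. Put
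\[
J_e\triangleq\frac{\one[e\in G]-p}{\sqrt{p(1-p)}},\qquad \theta_i\triangleq\lambda_i\sqrt{\frac p{1-p}},\qquad\theta\triangleq\theta_2,\qquad\psi\triangleq\psi_2 .
\]
Then $\kappa=\theta^2$. Since $M(a,b)=1+\sum_i\lambda_i\psi_i(a)\psi_i(b)$, we have
\begin{equation}\label{eq:J}
\E[J_{uv}\mid x]=\sum_{i\ge2}\theta_i\psi_i(x_u)\psi_i(x_v),\qquad \E[J_{uv}^2\mid x_v]=1 .
\end{equation}
In the symmetric two-community model, $\psi(x_u)=x_u$. A tilde marks a quantity computed from corrupted data.

\head{Vectors.}
Following \cite{MRW24}, a nonzero $w\in\R^n$ is \emph{$B$-delocalized} if $\|w\|_\infty^2\le B\|w\|^2/n$. For two communities we write $\corr(w)\triangleq\ip{w,x}^2/(n\|w\|^2)$. The Euclidean distance from $w$ to a subspace $U$ is $\dist(w,U)$.

\head{Graphs.}
The maximum degree of the host is at most $\Delta$. A \emph{$\gamma$-expander} is a graph whose Laplacian has second smallest eigenvalue (spectral gap) at least $\gamma$. In such a graph, a set $S$ of at most half the vertices has at least $\gamma|S|/2$ boundary edges.

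\begin{fact}\label{fact:local}
Consider a sum over vertices of bounded terms, each determined by the labels, observations and independent coins within a bounded distance. It has variance $O(n)$, so w.h.p.\ it is within $o(n)$ of its mean. Altering $\delta n$ observations changes it by $O(\delta n)$.
\end{fact}

The next lemma is the standard recursive spectral partitioning argument (see \cite{KVV04}).

\begin{lemma}\label{lem:decomp}
For every $\beta\in(0,1)$ there is $\gamma=\gamma(\beta,\Delta)>0$ such that, in polynomial time, we can delete at most $\beta n$ edges so that every component with more than $\beta n/2$ vertices is a $\gamma$-expander.
\end{lemma}
\begin{proof}
Suppose such a component is not a $\gamma$-expander. Cheeger's inequality finds a set $S$ of at most half its vertices with at most $\sqrt{2\Delta\gamma}\,|S|$ boundary edges. Delete these edges, charge them evenly to $S$, and repeat. Each time a vertex is charged, the size of its component at least halves. So at most $\sqrt{2\Delta\gamma}\,\lceil\log_2(2/\beta)\rceil n$ edges are deleted.
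\end{proof}

\head{Splitting the observations.}
The following device is a form of data fission \cite{LDWR21}. We use it for two communities. Fix $s\in(0,1)$. Form $G'$ from $G$ by replacing each edge indicator, independently with probability $s$, by a fresh $\mathrm{Bernoulli}(p)$ variable. Then $G'$ follows the model with $\lambda'=(1-s)\lambda$. We write $J',\theta',\kappa'$ for the associated quantities.

\begin{lemma}\label{lem:split}
There is a function $\xi_e$ of the two indicators $\one[e\in G]$ and $\one[e\in G']$, bounded in terms of $(\lambda,p,s)$, with the following property. Given $(x,G')$, the variables $\xi_e$ are independent and $\E[\xi_{uv}\mid x,G']=x_ux_v$.
\end{lemma}
\begin{proof}
Given $(x,G')$, the indicators $\one[e\in G]$ are independent. By Bayes' rule, the odds that $uv\in G$ are the odds given $x$, multiplied by a positive finite factor that depends only on $\one[uv\in G']$. So for each value of $\one[uv\in G']$, the conditional probability that $uv\in G$ takes two distinct values for $x_ux_v=\pm1$. Apply to $\one[uv\in G]$ the affine map that sends these values to $\pm1$.
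\end{proof}

The algorithm applies the same coins to $\wt G$. It obtains $\wt G'$ and $\wt\xi$, which differ from $G'$ and $\xi$ on at most $\delta n$ edges.

\section{Recovery algorithm}\label{sec:algo}

Consider the symmetric two-community model on a $(q,\beta)$-percolating host, where $q<\kappa$ and $\beta<1$. Fix $s$ with $\kappa'>q$. The constants $\ell,\tau,t,\alpha,\eps,\Lambda$ are chosen in the analysis, and the girth is assumed to exceed $2\ell+1$.

\medskip\hrule
\head{Phase 1: Passing to an expander.}
Apply Lemma~\ref{lem:decomp}. Call $u$ \emph{good} if $q$-percolation on the remaining graph joins $u$ to a vertex at distance $\ell$ with probability at least $\beta/4$. Pick a component $\Gamma_0$ with $m>\beta n/2$ vertices, at least $\beta m/4$ of which are good. From now on, work inside $\Gamma_0$.

\head{Phase 2: Computing a subspace.}
For each good $u$, order the vertices at distance $\ell$ from $u$. Let $\nu_u$ be the law of the first of them that is joined to $u$ by an open geodesic, given that there is one. Define
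\[
L_{uz}\triangleq\nu_u(z)\prod_{e\in\mathrm{path}(u,z)}\frac{J'_e}{\theta'}
\]
for $u$ good and $z$ at distance $\ell$ from $u$, and $L_{uz}=0$ otherwise. Compute $\wt L$. Let $U$ be the span of its left singular vectors with singular value at least $\tau$.

\head{Phase 3: Searching near the subspace.}
Let $P\triangleq I-\frac1{2\Delta}\mathcal L$, where $\mathcal L$ is the Laplacian. Fix a shortest path for every unordered pair of vertices, and define
\[
Z_{uv}\triangleq(P^t)_{uv}\prod_{e\in\mathrm{path}(u,v)}\xi_e,\qquad
Q\triangleq\wt Z-\Big(\alpha-\frac\eps2\Big)I-2\Lambda(I-\Pi_U),
\]
where $\Pi_U$ is the projector onto $U$. Use Lemma~\ref{lem:round} to find $b\in[-1,1]^m$ with $b^\top Qb$ large.

\head{Output.}
Draw independent signs $\hat x_u$ with mean $b_u$ on $\Gamma_0$ and mean $0$ elsewhere.
\medskip\hrule\medskip

All percolation probabilities above concern balls of bounded size, so the algorithm runs in polynomial time.

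\subsection{Analysis of algorithm}

\begin{theorem}\label{thm:formal}
For the symmetric two-community model and all $\Delta$, $\beta\in(0,1)$ and $q<\kappa$, there are $g,\delta,\rho>0$ with the following property. On every $(q,\beta)$-percolating host of maximum degree at most $\Delta$ and girth at least $g$, the algorithm achieves $\rho$-weak recovery under $\delta n$ corruptions.
\end{theorem}

This implies Theorem~\ref{thm:main}(a). Indeed, deleting the $o(n)$ edges on short cycles from a $(q,\beta)$-percolating host leaves a $(q,\beta/2)$-percolating host.

The analysis rests on two statements, and the order of their quantifiers is important. In the first, vectors and correlations refer to $\Gamma_0$.

\begin{lemma}[Guarantee of Phase 2]\label{lem:phase2}
There is $\alpha\in(0,1)$ such that for every $\eps'>0$ there are $B,\tau>0$ with the following property. Let $\eta>0$, take $\ell$ large enough, and then take $\delta$ small enough. Then w.h.p.\ $\dim U\le\eta m$, and some $B$-delocalized $w$ satisfies $\corr(w)\ge\alpha$ and $\dist(w,U)\le\eps'\|w\|$.
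\end{lemma}

\begin{proposition}[Guarantee of Phase 3]\label{prop:phase3}
Fix $\Delta,\gamma,\lambda,p,s$ and $0<\eps\le\alpha\le1$. There are $t,\Lambda,\eps'>0$ such that for every $B$ there are $\eta,\delta,c>0$ with the following property. Let the host be a $\gamma$-expander on $n$ vertices, and let $U$ be any subspace determined by the host and $\wt G'$. Then w.h.p.\ the following implication holds. If $\dim U\le\eta n$, and some $B$-delocalized $w$ has $\corr(w)\ge\alpha$ and $\dist(w,U)\le\eps'\|w\|$, then Phase 3 returns $b$ with
\[
|\ip{b,x}|\ge cn,\qquad\corr(b)\ge\alpha-\eps,\qquad\dist(b,U)\le\eps\|b\|.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
We first check that $\Gamma_0$ exists. After the deletions, the largest $q$-cluster still has expected size at least $\beta n$. So in expectation at least $\beta n/2$ vertices lie in clusters with more than $\beta n/2$ vertices. Such vertices belong to large components and, for large $n$, are joined to distance $\ell$. Hence in some large component, the average probability of being joined to distance $\ell$ is at least $\beta/2$. At least a $\beta/4$ fraction of its vertices are good.

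Take $\gamma$ from Lemma~\ref{lem:decomp}, $\alpha$ from Lemma~\ref{lem:phase2}, and $\eps=\alpha$. Proposition~\ref{prop:phase3} gives $t,\Lambda,\eps'$. Lemma~\ref{lem:phase2} then gives $B,\tau$, and Proposition~\ref{prop:phase3} gives $\eta,c$. Finally choose $\ell$, set $g=2\ell+2$, and choose $\delta$. W.h.p.\ we get $|\ip{b,x}|\ge cm\ge c\beta n/2$. The independent rounding changes the inner product by $o(n)$.
\end{proof}

\section{A subspace from local statistics}\label{sec:subspace}

The next lemma is the second moment computation of \cite{EKPS00}. We allow random erasures, which are needed only in Section~\ref{sec:k}.

\begin{lemma}\label{lem:mart}
Consider any block model, and a subtree of the host with root $u$ and depth $\ell$. Let $\nu$ be a probability measure on its vertices of depth $\ell$, and write $\nu(z)$ for the mass at or below $z$. Let $S$ contain each non-root vertex independently with probability $s_0\in[0,1)$. For $z$ of depth $j$, put
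\[
L^{(j)}_z\triangleq\nu(z)\,\one[\mathrm{path}(u,z)\text{ avoids }S]\prod_{e\in\mathrm{path}(u,z)}\frac{J_e}{(1-s_0)\theta},\qquad v^{(j)}\triangleq\sum_zL^{(j)}_z\psi(x_z).
\]
Then $v^{(0)},\dots,v^{(\ell)}$ is a martingale starting at $\psi(x_u)$, and
\[
\E\big(v^{(j)}-v^{(j-1)}\big)^2\le\E\sum_z\big(L^{(j)}_z\big)^2=\big((1-s_0)\kappa\big)^{-j}\sum_{z\text{ of depth }j}\nu(z)^2 .
\]
\end{lemma}
\begin{proof}
Reveal the labels, the observations and $S$ one level at a time. If $z$ has parent $z'$, then \eqref{eq:J} gives $\E[J_{z'z}\psi(x_z)\mid x_{z'}]=\theta\psi(x_{z'})$. Since $\nu(z')$ is the total mass of the children of $z'$, the sequence is a martingale.

Given the previous levels, the terms $L^{(j)}_z\psi(x_z)$ are independent. So the second moment of the increment is at most $\sum_z\E(L^{(j)}_z\psi(x_z))^2$. Now integrate out the labels along the path, starting from $u$. By \eqref{eq:J}, $\E[\prod_eJ_e^2\mid x_z]=1$. Since $\E\psi(x_z)^2=1$, both claims follow.
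\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase2}]
Let $u$ be good and let $z$ be at distance $j$ from $u$. The selected open geodesic can pass through $z$ only if the path from $u$ to $z$ is open. Hence $\nu_u(z)\le(4/\beta)q^j$, and so $\sum_z\nu_u(z)^2\le(4/\beta)q^j$. Put
\[
r\triangleq q/\kappa'<1,\qquad V\triangleq1+\frac{4r}{\beta(1-r)},\qquad\alpha\triangleq\frac\beta{8V}.
\]
Apply Lemma~\ref{lem:mart} to $G'$, with $s_0=0$, at every good vertex. This gives vectors $v^{(j)}$, which we set to zero at the other vertices. Note that $v^{(\ell)}=Lx$. Let $m_0\ge\beta m/4$ be the number of good vertices. By Fact~\ref{fact:local}, w.h.p.\ and up to additive errors $o(m)$,
\begin{gather*}
\ip{v^{(j)},x}=m_0,\qquad m_0\le\|v^{(j)}\|^2\le Vm_0,\\
\|v^{(j)}-Lx\|^2\le Vr^jm,\qquad\|L\|_F^2\le(4/\beta)r^\ell m .
\end{gather*}
Set $\tau=\eps'\sqrt{\beta/45}$, choose $j$ with $Vr^j\le\tau^2/2$, and let $w=v^{(j)}$. Then $\corr(w)\ge\alpha$ and $\|w\|^2\ge\beta m/5$. Also $\|w\|_\infty\le(\max|J'_e/\theta'|)^j$, so $w$ is $B$-delocalized for some $B$ that does not depend on $\ell$.

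Choose $\ell\ge j$ with $(4/\beta)r^\ell\le\eta\tau^2/2$. For small $\delta$, Fact~\ref{fact:local} gives $\|\wt L\|_F^2\le\eta\tau^2m$ and $\|\wt Lx-Lx\|\le\tau\sqrt m$. The first bound implies $\dim U\le\eta m$. By the definition of $U$, we have $\dist(\wt Lx,U)\le\tau\sqrt m$. Therefore $\dist(w,U)\le3\tau\sqrt m\le\eps'\|w\|$.
\end{proof}

\section{Robust recovery near a subspace}\label{sec:inside}

\subsection{Noise is small near a small subspace}

\begin{lemma}\label{lem:net}
Fix $C,\eps,\zeta>0$ and $\Lambda\ge2(C+C^2/\eps)$. There is $\eta>0$ with the following property. Let $N$ be a random symmetric $n\times n$ matrix such that $\|N\|\le C$ and
\[
\Pr\big[|y^\top Ny|>an\big]\le2e^{-a^2n/C}\qquad\text{for all }y\in[-1,1]^n\text{ and }a>0 .
\]
Let $\mathcal U$ be a fixed family of at most $e^{\eta n}$ subspaces, each of dimension at most $\eta n$. Then w.h.p., for all $U\in\mathcal U$ and $b\in[-1,1]^n$,
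\[
|b^\top Nb|\le\eps\|b\|^2+\Lambda\dist(b,U)^2+\zeta n .
\]
\end{lemma}
\begin{proof}
Choose $a\in(0,1)$ with $\Lambda a^2\le\zeta/2$. In each $U\in\mathcal U$, take an $a\sqrt n$-net of the ball of radius $\sqrt n$, and clip the coordinates of each net point to $[-1,1]$. This gives at most $(3e/a)^{\eta n}$ vectors $y$. If $\eta$ is small, then w.h.p.\ all of them satisfy $|y^\top Ny|\le\zeta n/2$.

Given $b$ and $U$, let $y$ come from the net point closest to $\Pi_Ub$. Clipping does not increase the distance to $b$, so $\|b-y\|\le\dist(b,U)+a\sqrt n$. Therefore
\begin{align*}
|b^\top Nb-y^\top Ny|&\le C\|b-y\|\big(2\|b\|+\|b-y\|\big)\\
&\le\eps\|b\|^2+\tfrac\Lambda2\|b-y\|^2\le\eps\|b\|^2+\Lambda\dist(b,U)^2+\zeta n/2 .\qedhere
\end{align*}
\end{proof}

\subsection{Rounding}
We use the rounding scheme of Charikar \& Wirth \cite{CW04}.

\begin{lemma}\label{lem:round}
For all $C,a>0$ there are $c_1>0$ and a randomized polynomial-time algorithm with the following guarantee. Suppose $Q$ is symmetric, $\|Q\|\le C$, and $w^\top Qw\ge an$ for some $w\in[-1,1]^n$. Then w.h.p.\ the algorithm finds $b\in[-1,1]^n$ with $b^\top Qb\ge c_1n$.
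\end{lemma}
\begin{proof}
By semidefinite programming, find $Y\succeq0$ with all $Y_{uu}\le1$ and $\ip{Q,Y}\ge3an/4$. Draw $y\sim\mathcal N(0,Y)$, and let $\bar y$ be $y$ with its coordinates clipped to $[-R,R]$. Then
\[
\E|y^\top Qy-\bar y^\top Q\bar y|\le2C\sqrt n\,\big(\E\|y-\bar y\|^2\big)^{1/2},
\]
which is at most $an/4$ for a large constant $R$. So $b=\bar y/R$ has $\E\,b^\top Qb\ge an/(2R^2)$. Since $b^\top Qb\le Cn$ always, $b^\top Qb\ge an/(4R^2)$ with constant probability. Return the best of $n$ trials.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phase3}}
The matrix $P$ is symmetric, stochastic and positive semidefinite, and
\[
\|P^t-\one\one^\top/n\|\le\Big(1-\frac\gamma{2\Delta}\Big)^t .
\]
Choose $t$ so that this is at most $\eps/16$.

Condition on $(x,G')$, and let $X=\operatorname{diag}(x)$. The edges of a path are distinct, and the labels of its interior vertices cancel. So Lemma~\ref{lem:split} gives $\E Z=XP^tX$. Let $N=Z-\E Z$. Its rows have bounded $\ell_1$ norm, and each $\xi_e$ affects a bounded number of its entries. By McDiarmid's inequality, $N$ satisfies the hypotheses of Lemma~\ref{lem:net} for some $C=C(\Delta,\lambda,p,s,t)$. Take $\Lambda\ge1/\eps^2$ large enough for that lemma with $\eps/16$ in place of $\eps$. Define $\eps'$ by $3\Lambda\eps'^2=\eps/8$.

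Now let $B$ be given. The norm of $Q$ is bounded in terms of the constants chosen so far. Let $c_1$ come from Lemma~\ref{lem:round} with $a=\eps/(8B)$, and set $\zeta=\min(a,c_1/2)$. Let $\eta$ come from Lemma~\ref{lem:net} with $\zeta/2$ in place of $\zeta$.

For small $\delta$, at most $e^{\eta n}$ subgraphs of the host are within $\delta n$ edges of $G'$. Let $\mathcal U$ consist of the subspaces of dimension at most $\eta n$ that they determine. This family is fixed by our conditioning, and it contains $U$ whatever the adversary does. For small $\delta$, we also have $\sum_{u,v}|\wt Z_{uv}-Z_{uv}|\le\zeta n/2$. So w.h.p., for all $b\in[-1,1]^n$,
\begin{equation}\label{eq:dev}
\Big|b^\top\wt Zb-\frac{\ip{b,x}^2}n\Big|\le\frac\eps8\|b\|^2+\Lambda\dist(b,U)^2+\zeta n .
\end{equation}

Scale $w$ so that $\|w\|_\infty=1$. Then $\|w\|^2\ge n/B$, and \eqref{eq:dev} gives
\[
w^\top Qw\ge\Big(\frac\eps2-\frac\eps8-3\Lambda\eps'^2\Big)\|w\|^2-\zeta n\ge\frac{\eps n}{4B}-\zeta n\ge an .
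\]
So Lemma~\ref{lem:round} returns $b$ with $b^\top Qb\ge c_1n$. Applying \eqref{eq:dev} to $b$ yields
\[
\frac{\ip{b,x}^2}n\ge(\alpha-\eps)\|b\|^2+\Lambda\dist(b,U)^2+\frac{c_1n}2 .
\]
The three terms on the right are nonnegative, and the left side is at most $\|b\|^2$. All three conclusions follow, with $c=\sqrt{c_1/2}$.\qed

\section{Impossibility below the threshold}\label{sec:lower}

We need two lemmas. The first is the information-percolation bound on a tree \cite{EKPS00,AB20,PW20}. We include a proof that covers every $p$.

\begin{lemma}\label{lem:tree}
Consider the symmetric two-community model on a rooted tree of depth $R$. Let $\mu$ be the posterior mean of the root label, given all observations and the labels at depth $R$. Then $\E\mu^2$ is at most the probability that $\kappa$-percolation joins the root to depth $R$.
\end{lemma}
\begin{proof}
We use induction on $R$; the case $R=0$ is trivial. Let $o$ be the root, and let $\mu_i$ be the analogous quantity for the subtree of its child $i$. The posterior mean of $x_o$ given only the data in branch $i$ is $a_i=\theta J_{oi}\mu_i$. The observation $J_{oi}$ is independent of the data in the subtree of $i$, so $\E a_i^2=\kappa\,\E\mu_i^2$.

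Given $x_o$, the branches are independent, and branch $i$ has density $1+a_ix_o$ with respect to its marginal law. Let $\E_0$ denote expectation under the product of these marginals. The true law of the data has density
\[
W=\tfrac12\prod_i(1+a_i)+\tfrac12\prod_i(1-a_i),
\]
and $1-\mu^2=W^{-2}\prod_i(1-a_i^2)$. Under $\E_0$, the $a_i$ are independent and symmetric, so $W$ has mean $1$ given all the $|a_i|$. With the convention $0/0=0$, Jensen's inequality gives
\[
\E[1-\mu^2]=\E_0\frac{\prod_i(1-a_i^2)}W\ge\prod_i\big(1-\kappa\,\E\mu_i^2\big).
\]
The percolation probabilities satisfy the same recursion with equality.
\end{proof}

The second lemma is the sprinkling argument as used by Alon, Benjamini \& Stacey \cite{ABS04}.

\begin{lemma}\label{lem:sprinkle}
For all $\Delta,\gamma,a>0$ and $q_0<q$, there are $R,\beta_0>0$ with the following property. Take a $\gamma$-expander with at most $n$ vertices and maximum degree at most $\Delta$, and delete at most $\beta_0n$ edges. Couple $q_0$- and $q$-percolation on the result monotonically. Condition on any $q_0$-configuration in which at least $an$ vertices lie in clusters of size at least $R$. Then w.h.p.\ some $q$-cluster has at least $an/3$ vertices.
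\end{lemma}
\begin{proof}
If the conclusion fails, the $q_0$-clusters of size at least $R$ can be divided into two groups, each with at least $an/3$ vertices, with no $q$-open path between them. There are at most $2^{n/R}$ divisions. Fix one. By expansion and Menger's theorem, at least $\gamma an/6$ edge-disjoint paths join the two groups. At least half of them have length at most $6\Delta/(\gamma a)$. If $\beta_0=\gamma a/24$, then at least $\gamma an/24$ of these short paths survive the deletion. Each edge is $q$-open independently with conditional probability at least $q-q_0$. So all these paths are blocked with probability at most $e^{-cn}$, where $c>0$ does not depend on $R$. Take $R>1/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $q\in(\kappa,q_c)$ and a small $\eps<\delta/3$. Let $\gamma=\gamma(\eps,\Delta)$ come from Lemma~\ref{lem:decomp}. Let $R$ come from Lemma~\ref{lem:sprinkle} with $a=\eps^2$ and $q_0=\kappa$.

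Since $q<q_c$, for infinitely many $n$ we can delete at most $\eps^4n/5$ edges so that the largest $q$-cluster has expected size below $\eps^4n/5$. Delete also the $o(n)$ edges on cycles of length at most $2R+1$. Then apply Lemma~\ref{lem:decomp} with $\eps$ in place of $\beta$, and call the result $\Gamma'$. The adversary replaces the indicator of every deleted edge by a fresh $\mathrm{Bernoulli}(p)$ variable. This costs at most $\delta n$ corruptions, and it leaves the algorithm with only the model on $\Gamma'$.

Consider one of the at most $2/\eps$ components with more than $\eps n/2$ vertices. Let $A$ be the number of its vertices that lie in $\kappa$-clusters of size at least $R$. If $\Pr[A\ge\eps^2n]\ge\eps^2$, then Lemma~\ref{lem:sprinkle} makes the expected size of the largest $q$-cluster at least $\eps^4n/4$, a contradiction. So $\E A\le2\eps^2n$. Summed over the large components, this is at most $4\eps n$.

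Let $C_{uv}=\E[x_ux_v\mid\wt G]$. This vanishes when $u$ and $v$ lie in different components. Suppose they lie in the same component, at distance at least $R$. Reveal all labels at distance at least $R$ from $u$. By the Markov property, Jensen's inequality and Lemma~\ref{lem:tree}, $\E C_{uv}^2$ is at most the probability that the $\kappa$-cluster of $u$ has size at least $R$. Summing over small components, large components and nearby pairs gives
\[
\E\|C\|_F^2\le\eps n^2/2+4\eps n^2+O(n)\le5\eps n^2 .
\]
Every estimator therefore has $\E\ip{\hat x,x}^2=\E\,\hat x^\top C\hat x\le\sqrt{5\eps}\,n^2$. Take $5\eps\le\rho^4$.
\end{proof}

\begin{remark}\label{rem:exp}
Deleting a set $F$ of edges moves at most $2R|F|$ vertices into clusters of size below $R$. So by Lemma~\ref{lem:sprinkle}, a $\gamma$-expander whose largest $q_0$-cluster has expected size $\Omega(n)$ is $(q,\beta)$-percolating for every $q>q_0$ and some $\beta>0$. Thus, on expanders, $q_c$ is the ordinary threshold for a giant cluster. On locally tree-like $d$-regular expanders, the same lemma and a comparison with the $d$-regular tree give $q_c=1/(d-1)$, as in \cite{ABS04}.
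\end{remark}

\section{Optimal accuracy on regular expanders}\label{sec:opt}

In this section $p=1/2$, so $J_{uv}$ is $x_ux_v$ times an independent sign of mean $\lambda$. Consider the $d$-regular tree of depth $h$. Suppose that we see every $J_e$, and the label of every leaf times an independent sign of mean $\beta$. Let $\OPT_h(\beta)$ be the expected absolute value of the posterior mean of the root label. It is nondecreasing in $\beta$, and $\OPT(d,\lambda)\triangleq\lim_h\OPT_h(1)$.

\begin{theorem}[\cite{YP24}]\label{thm:YP}
For $|\lambda|<1$ and every $\beta\in(0,1]$, we have $\lim_h\OPT_h(\beta)=\OPT(d,\lambda)$.
\end{theorem}

Yu \& Polyanskiy show that for broadcasting on the $(d-1)$-ary tree, the law of the posterior mean converges to a limit that does not depend on $\beta>0$. Multiplying each label by the product of the $J_e$ on its path to the root turns our model into a broadcast process. The form above follows by one more BP step at the root.

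\subsection{Recovering a walk statistic}
Fix $s$ so that $r\triangleq1/((d-1)\lambda'^2)<1$. Apply Lemma~\ref{lem:mart} to $G'$ at every vertex, with $s_0=0$ and $\nu$ uniform on the sphere. This gives vectors $v^{(j)}$ with $\E[v^{(j)}_ux_u]=1$. Their second moments $V_j\triangleq\E(v_u^{(j)})^2$ satisfy
\begin{equation}\label{eq:V}
V_0=1,\qquad V_j-V_{j-1}=\frac{\lambda'^{-2}-1}d\,r^{j-1},
\end{equation}
so they increase to a finite limit $V$.

\begin{lemma}\label{lem:walk}
For every $\eps_1>0$ and all large enough $\ell$, there are $g,\delta>0$ with the following property. On a $d$-regular $\gamma$-expander of girth at least $g$, a polynomial-time algorithm w.h.p.\ finds $b$ with $\min_\pm\|b\pm v^{(\ell)}\|\le\eps_1\sqrt n$.
\end{lemma}
\begin{proof}
Let $A$ be the adjacency matrix of the host with signs $J'_e$. For $j\ge1$ and any signing, as long as the girth exceeds $2j+2$,
\begin{equation}\label{eq:rec}
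Av^{(j)}=(d-1)\lambda'\,v^{(j+1)}+\lambda'^{-1}v^{(j-1)} .
\end{equation}
Also $v^{(0)}=x$ and $v^{(1)}=Ax/(d\lambda')$. Hence $v^{(j)}=f_j(A)x$ and $\wt v^{(j)}=f_j(\wt A)x$ for fixed polynomials $f_j$. Put $\sigma=(d-1)\lambda'+\lambda'^{-1}$, and note that $|\sigma|>2\sqrt{d-1}$. The recursion shows that the numbers $f_j(\sigma)$ satisfy \eqref{eq:V}. So $f_j(\sigma)=V_j$.

Let $\eps>0$ be small in terms of $\ell$ and $\eps_1$. Let $U$ be the span of the eigenvectors of $\wt A$ with eigenvalue within $\eps$ of $\sigma$. We apply Proposition~\ref{prop:phase3} with $\alpha=1/V-\eps$, and check its hypotheses.

For the witness, take $w=\wt v^{(j)}$. By \eqref{eq:rec},
\[
(A-\sigma)v^{(j)}=(d-1)\lambda'\big(v^{(j+1)}-v^{(j)}\big)-\lambda'^{-1}\big(v^{(j)}-v^{(j-1)}\big),
\]
which w.h.p.\ has norm $O(r^{j/2}\sqrt n)$. Moreover, $\dist(w,U)\le\|(\wt A-\sigma)w\|/\eps$. So for large $j$ and small $\delta$, Fact~\ref{fact:local} gives $\corr(w)\ge\alpha$ and $\dist(w,U)\le\eps'\|w\|$. The vector $w$ is $B$-delocalized for some $B=B(j)$.

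For the dimension, suppose that the girth exceeds $2i$. Counting closed walks on the tree gives $\operatorname{Tr}\wt A^{2i}\le n(2\sqrt{d-1})^{2i}$. Therefore
\[
\dim U\le n\Big(\frac{2\sqrt{d-1}}{|\sigma|-\eps}\Big)^{2i},
\]
which is at most $\eta n$ for large $i$.

We obtain $b$ with $\corr(b)\ge1/V-2\eps$ and $\dist(b,U)\le\eps\|b\|$. The second bound implies $\|(f_\ell(\wt A)-V_\ell)b\|=O_\ell(\eps)\|b\|$. Hence
\[
\ip{b,\wt v^{(\ell)}}=\ip{f_\ell(\wt A)b,x}=V_\ell\ip{b,x}\pm O_\ell(\eps)\|b\|\sqrt n .
\]
W.h.p.\ $\|v^{(\ell)}\|^2=(V_\ell+o(1))n$ and $\|\wt v^{(\ell)}-v^{(\ell)}\|^2=O_\ell(\delta n)$. So the cosine of the angle between $b$ and $v^{(\ell)}$ has absolute value at least $\sqrt{V_\ell/V}-O_\ell(\eps+\sqrt\delta)-o(1)$. Since $V_\ell\to V$, it suffices to rescale $b$ to norm $\sqrt{V_\ell n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\noindent{\bf An ideal estimator.}
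For a directed edge $u\to z$, let $\mu^{(\ell)}_{u\to z}$ be the statistic of Lemma~\ref{lem:mart} for $G'$ on the $(d-1)$-ary tree that is rooted at $u$ and avoids $z$. We take $\nu$ uniform and $s_0=0$. Its second moment is at most some constant $C/2$, for all $\ell$. Draw a sign $y_{u\to z}$ whose mean is $\mu^{(\ell)}_{u\to z}/C$ clipped to $[-1,1]$. Clipping $\mu$ to $[-C,C]$ changes it by at most $\mu^2/C$. So the bias $\beta_\ell\triangleq\E[x_uy_{u\to z}]$ is at least $1/(2C)$. By Theorem~\ref{thm:YP}, we can choose $h$, independently of $\ell$, with
\[
\OPT_h\big(1/(2C)\big)\ge\OPT(d,\lambda)-\eps_0/2,\qquad\OPT_h(1)\le\OPT(d,\lambda)+\eps_0 .
\]
Take a vertex $o$. Give each vertex $u$ at distance $h$ from $o$ the sign $y_{u\to z}$, where $z$ is its parent. The product $x_uy_{u\to z}$ depends only on its own coin and on the noise of the edges below $u$. If the girth exceeds $2(h+\ell)+1$, these products are independent of each other, of the labels, and of the observations up to depth $h$. Let $x^*_o$ be the sign of the tree posterior mean computed from these signs and the $J_e$, with ties broken at random. Then $\E[x^*_ox_o]=\OPT_h(\beta_\ell)$. By Fact~\ref{fact:local}, w.h.p.\ $\ip{x^*,x}\ge(\OPT(d,\lambda)-\eps_0/2-o(1))n$.

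\head{Imitating it.}
Splitting the sphere around $u$ according to the edge $uz$ gives
\[
d\,v^{(\ell)}_u=(d-1)\,\mu^{(\ell)}_{u\to z}+\frac{J'_{uz}}{\lambda'}\,\mu^{(\ell-1)}_{z\to u},
\]
and the same holds with $u$ and $z$ exchanged. Replacing $\mu^{(\ell-1)}$ by $\mu^{(\ell)}$ introduces a mean squared error of $O(r^\ell)$. The resulting $2\times2$ system is invertible, because $(d-1)|\lambda'|>1$.

On every edge, the algorithm solves this system with $\wt J'$ in place of $J'$, and with the vector $b$ of Lemma~\ref{lem:walk} in place of $v^{(\ell)}$. It then draws signs and computes the tree posteriors as above. The procedure is odd in $b$, so we may assume that $b$ is close to $+v^{(\ell)}$. Couple the coins of the two estimators. W.h.p.\ at most $O(\eps_1+r^{\ell/2}+\delta)n$ of the signs differ from the ideal ones. Each differing sign and each corrupted edge affects at most $2d^{h+1}$ outputs. Taking $\eps_1$ small, then $\ell$ large, and then $\delta$ small proves the first claim.

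\head{Optimality.}
Given any estimator, reveal the labels of $\lceil\sqrt n\rceil$ random vertices, and flip $\hat x$ if it disagrees with most of them. The new estimator $\hat x'$ satisfies $\E\ip{\hat x',x}\ge\E|\ip{\hat x,x}|-o(n)$. With probability $1-o(1)$, no revealed vertex is within distance $h$ of a given vertex $o$. By the Markov property, $\E[\hat x'_ox_o]\le\OPT_h(1)+o(1)$. This proves the second claim.\qed

\section{Any number of communities}\label{sec:k}

We now prove Theorem~\ref{thm:k}. With more communities, the labels in the interior of a path no longer cancel, so we must hold out vertices. One held-out set contains too few paths to mix. We therefore average over many such sets, and look for one vector that is close to the subspaces of all of them.

Vectors are indexed by the $m=dn$ directed edges. For $e=(u,u')$, put $y^{(i)}_e=\psi_i(x_u)$. The constants are chosen in the order
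\[
V,\ \eps,\ t,\ \Lambda,\ j,\ s_0,\ \tau,\ c_1,\ \zeta,\ K,\ \eta,\ \ell,\ \delta,
\]
and the girth exceeds $2(t+\ell)+1$.

\head{The witness.}
For $e=(u,u')$, apply Lemma~\ref{lem:mart}, with $\nu$ uniform, to the $(d-1)$-ary tree that is rooted at $u$ and avoids $u'$. With no erasures and depth $j$, this defines a bounded vector $w$. Next, let $S\subseteq[n]$ contain each vertex independently with probability $s_0$. Erasing the non-root vertices in $S$ and using depth $\ell$ defines row $e$ of an $m\times n$ matrix $L^S$. Since $(d-1)\kappa>1$, there are $V\ge1$ and $r<1$ such that, for all small $s_0$,
\begin{equation}\label{eq:kmom}
\begin{gathered}
\E[w_ey^{(2)}_e]=1,\qquad\E w_e^2\le V,\qquad\E\|L^S_e\|^2\le r^\ell,\\
\E\big(w_e-(L^S\psi(x))_e\big)^2\le Vr^j+o_{s_0}(1).
\end{gathered}
\end{equation}
Here $o_{s_0}(1)$ is the mean squared difference between the two martingales at depth $j$. It does not depend on $\ell$, and it tends to $0$ with $s_0$ when $j$ is fixed. Set $\eps=1/(16V)$.

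\head{The walk.}
Let $t$ be even, and let $\omega$ range over the directed nonbacktracking paths of length $t$. Write $e(\omega)$ for the first directed edge of $\omega$, and $\bar\omega$ for its reversal. Let $P_{ef}$ be $(d-1)^{-(t-1)}$ times the number of paths with $e(\omega)=e$ and $e(\bar\omega)=f$. Up to a permutation of its columns, $P$ is a power of the nonbacktracking walk matrix.

By \cite[Proposition 3.1]{LP16}, the nonbacktracking matrix is unitarily similar to a block-diagonal matrix. Its blocks are $d-1$, corresponding to the constant vector, copies of $\pm1$, and one triangular $2\times2$ block for each nontrivial adjacency eigenvalue $a$. The diagonal entries of that block are the roots of $z^2-az+d-1$, and its off-diagonal entry has modulus below $2(d-1)$. Since $|a|\le d-\gamma$, the moduli of these roots are bounded away from $d-1$. So we can choose $t$ with
\begin{equation}\label{eq:kmix}
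\|P-\one\one^\top/m\|\cdot\sum_i\|\psi_i\|_\infty^2\le\eps .
\end{equation}

\head{One held-out set.}
Let $\Omega_S$ be the set of paths whose interior vertices lie in $S$ and whose endpoints do not. A path belongs to $\Omega_S$ with probability $p_0=s_0^{t-1}(1-s_0)^2$. Put $c_0=1/(p_0(d-1)^{t-1})$, so that w.h.p.\ $c_0|\Omega_S|=m+o(m)$. We define three objects on $\R^{\Omega_S}$.
\begin{itemize}
\item The lift of a vector $b$ is $(R_Sb)_\omega\triangleq b_{e(\omega)}$.
\item The matrix $Z_S$ has entry $\prod_{e\in\omega}(J_e/\theta)$ at position $(\omega,\bar\omega)$, and zeros elsewhere.
\item The subspace $U_S$ is spanned by the left singular vectors of $R_S\wt L^S$ with singular value at least $\tau$.
\end{itemize}
The tree used for $e(\omega)$ meets $\omega$ only at its root. So \eqref{eq:kmom} remains valid for $e=e(\omega)$ given $\omega\in\Omega_S$. By Fact~\ref{fact:local}, w.h.p.\ $\dim U_S\le\eta|\Omega_S|$ when $\ell$ is large and $\delta$ is small.

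Condition on $S$, on the labels outside $S$, and on the observations of edges with both ends outside $S$. This determines $R_SL^S$. For small $\delta$, it leaves at most $e^{\eta|\Omega_S|}$ possibilities for $U_S$. The labels in $S$ and the coins of the remaining edges are still independent. By \eqref{eq:J}, for a path $\omega\in\Omega_S$ from $u$ to $v$, the conditional mean of $Z_S(\omega,\bar\omega)$ is
\[
\sum_i(\theta_i/\theta)^t\,\psi_i(x_u)\psi_i(x_v).
\]
Each entry of $Z_S$ depends on a bounded number of the remaining variables, and each variable affects a bounded number of entries. By McDiarmid's inequality, Lemma~\ref{lem:net} applies to $Z_S$ minus its conditional mean. The constant $C$ depends only on $t$, $d$ and the model. This fixes $\Lambda$, independently of $s_0$.

\head{Many held-out sets.}
Draw $K$ independent sets $S$, and write $\operatorname{avg}$ for the average over them. Define the quadratic forms
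\begin{gather*}
\mathcal Z(b)\triangleq c_0\operatorname{avg}\,(R_Sb)^\top\wt Z_S(R_Sb),\qquad
\mathcal D(b)\triangleq c_0\operatorname{avg}\,\dist(R_Sb,U_S)^2,\\
\Phi(b)\triangleq\frac1m\sum_i(\theta_i/\theta)^t\ip{b,y^{(i)}}^2 .
\end{gather*}
The weight $c_0\operatorname{avg}\one[\omega\in\Omega_S]$ has mean $(d-1)^{-(t-1)}$ and relative standard deviation at most $(Kp_0)^{-1/2}$. By Fact~\ref{fact:local}, w.h.p.\ the absolute deviations of all these weights sum to at most $((Kp_0)^{-1/2}+o(1))m$.

For $b\in[-1,1]^m$, we may therefore replace the weights by their means at a cost of $O((Kp_0)^{-1/2})m$. This turns $c_0\operatorname{avg}\|R_Sb\|^2$ into $\|b\|^2$. It turns the contribution of the conditional means into
\[
\sum_i(\theta_i/\theta)^t\,(b\circ y^{(i)})^\top P\,(b\circ y^{(i)}),
\]
where $\circ$ is the entrywise product. By \eqref{eq:kmix}, this is within $\eps\|b\|^2$ of $\Phi(b)$. The corruptions change $\mathcal Z(b)$ by $O(\delta m)$. Now apply Lemma~\ref{lem:net} to each of the $K$ sets. For any $\zeta>0$ and suitable $K,\eta,\ell,\delta$, we find that w.h.p.
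\begin{equation}\label{eq:kdev}
|\mathcal Z(b)-\Phi(b)|\le2\eps\|b\|^2+\Lambda\mathcal D(b)+\zeta m\qquad\text{for all }b\in[-1,1]^m .
\end{equation}

\head{The algorithm.}
Apply Lemma~\ref{lem:round} to the quadratic form
\[
\mathcal Q(b)\triangleq\mathcal Z(b)-4\eps\|b\|^2-2\Lambda\mathcal D(b).
\]
Its operator norm is bounded in terms of $t$, $\Lambda$ and $s_0$, independently of $K$ and $\ell$.

We check that $w$ is a witness. By definition, $\dist(R_S\wt L^S\psi(x),U_S)\le\tau\|\psi(x)\|$. With \eqref{eq:kmom} and Fact~\ref{fact:local}, this gives w.h.p.
\[
\mathcal D(w)\le3\big(Vr^j+o_{s_0}(1)+c_0\tau^2+O(\delta)+o(1)\big)m .
\]
Choosing $j$, $s_0$ and $\tau$ in turn, and $\delta$ last, makes this at most $m/(24\Lambda)$. Since $t$ is even, every term of $\Phi$ is nonnegative, so $\Phi(w)\ge(1-o(1))m$. Let $W=W(j)$ bound $\|w\|_\infty$. Applying \eqref{eq:kdev} to $w/W$, with $\zeta\le1/(8W^2)$, gives
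\[
\mathcal Q(w)\ge\Phi(w)-6\eps\|w\|^2-3\Lambda\mathcal D(w)-\zeta W^2m\ge m/4 .
\]
So Lemma~\ref{lem:round} returns $b\in[-1,1]^m$ with $\mathcal Q(b)\ge c_1m$, where $c_1$ does not depend on $\zeta$. If also $\zeta\le c_1/2$, then \eqref{eq:kdev} gives $\Phi(b)\ge c_1m/2$. Since $|\theta_i|\le|\theta|$, some $i$ has $|\ip{b,y^{(i)}}|\ge m\sqrt{c_1/(2k)}$.

Finally, draw independent signs $\hat x_u$, where the mean of $\hat x_u$ is the average of $b$ over the $d$ edges leaving $u$. W.h.p.\ $|\sum_u\hat x_u\psi_i(x_u)|\ge n\sqrt{c_1/(2k)}-o(n)$. This proves Theorem~\ref{thm:k}.\qed

\end{document}
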